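# Converse of the Box Property for Generalized Network Flows

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper asks which sets can arise as injection regions of lossy flow networks with monotone convex flow functions. Such regions are non-convex in general. By work of Sojoudi, Fattahi and Lavaei, they contain the box between any two comparable points, and they become convex once the nonnegative orthant is added. We study the converse for networks that are observed at $k\ge 2$ terminals and have box constraints at all other nodes, allowing limits in the Hausdorff distance. We show that the two properties characterize these limits if and only if $k=2$. The failure for $k\ge3$ comes from a second geometric law, by which the shape of the Pareto front forces certain wasteful injections to be feasible. Away from the front there is no further law: if a compact set has the box property and each of its maximal points dominates its whole front, then the front alone decides whether the set is a limit. Finally, for $k\ge4$ no law involving a bounded number of points can restore the converse. For every $r$, we construct a polytope that is not a limit, although any $r$ of its points lie in an injection region contained in the polytope.

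**Keywords** Network flow · Lossy networks · Injection region · Network synthesis · Pareto front

## 1 Introduction

A flow network often interacts with its surroundings through a few terminals, and then only the set of feasible terminal injections matters. For a lossless network, this set is a polytope described by cut inequalities [2,3]. Networks with nonlinear losses have mostly been studied under free disposal, which makes the set convex [4–6]. Without free disposal the set is non-convex, and much less is known about its shape.

Sojoudi, Fattahi and Lavaei [1] found a general law for this non-convex set in their study of the generalized network flow (GNF) problem. If two feasible injection vectors are comparable, then every vector between them is feasible. This *box property* is the reason that their convex relaxation finds the optimal injections.

It is natural to ask whether the box property and the convexity behind the relaxation are all that can be said about an unknown network. We prove that, up to approximation, they are for two terminals and are not for three or more. We also show that the missing laws all involve the Pareto front, and that from four terminals on they cannot be stated with a bounded number of points.

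### 1.1 Network Equivalents and Earlier Work

In power systems, an external area is commonly replaced by a description of the injections that it can exchange at its boundary buses. With fixed voltage magnitudes, phase shifters and an angle condition, active power flow is an instance of GNF [1]. Our necessary conditions therefore apply to such areas. Our constructions use general convex flow functions, rather than those of AC lines. The papers [7,8] study the injection region of a given power network, whereas we start from a set and look for a network.

The closest earlier results concern lossless networks. These have equivalents whose size depends only on the number of terminals [9], and their terminal cut functions are studied in [10,11]. Živný, Cohen and Jeavons [12] proved that some submodular functions of four Boolean variables are not expressible by cuts. They also characterized the expressible ones by a single additional type of inequality. Theorem 4 shows that losses rule out any such finite description at four terminals.

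Several of our tools have precedents.

- Lemma 1 is a lossy form of the classical linking property [2,13].
- The proportional fixed point in Lemma 4 resembles the clearing vector of [14].
- The maps in Lemma 5 are the multimorphisms of [12], extended to real prices.
- Lemma 6 is a chain version of Ingleton's inequality [15], in the spirit of [16,17]. Its use of the diamond lattice parallels the use of the matroid $U_{2,3}$ in [18].
- Violating a long inequality that can be repaired at any link is a strategy from matroid theory [19].

### 1.2 Notations

- Vector inequalities are entrywise, and $\mathbf 1$ is the all-ones vector.
- The symbols $\wedge$ and $\vee$ denote the entrywise minimum and maximum. We write $t^+=t\vee0$ and $t^-=(-t)\vee 0$.
- For $\mathcal S\subset\mathbb R^k$, we set $\mathcal S^\uparrow=\mathcal S+\mathbb R^k_+$. The minimal points of $\mathcal S$ are its *Pareto points*, and they form its *Pareto front*. Two compact sets have the same front exactly when their sets $\mathcal S^\uparrow$ coincide.
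- The *price function* of a nonempty compact set is $\Psi_{\mathcal S}(\boldsymbol\lambda)=\min_{\mathbf p\in\mathcal S}\boldsymbol\lambda^T\mathbf p$ for $\boldsymbol\lambda\in\mathbb R^k_+$.
- Distances are taken in the maximum norm unless stated otherwise.

## 2 Problem Statement and Contributions

Consider a finite directed graph with node set $\mathcal N$, in which parallel arcs are allowed. An arc $e=(u,v)$ takes an amount $x_e$ from $u$ and delivers $g_e(x_e)$ to $v$. The amount $x_e$ ranges over a compact interval, which may be a single point. The *gain* $g_e$ is continuous, concave and strictly increasing. The arc is *lossless* if $g_e(x)=x$. In the notation of [1], $x_e=p_{uv}$ and $g_e=-f_{uv}$.

A *flow* $\mathbf x$ assigns an admissible amount to every arc. Its injection at node $v$ is the convex function

$$P_v(\mathbf x)=\sum_{e\text{ leaving }v}x_e-\sum_{e\text{ entering }v}g_e(x_e). \tag{1}$$

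An arc can be reversed by taking $-g_e(x_e)$ as its variable. The new gain is again concave and strictly increasing, and the injections do not change.

Nodes $1,\dots,k$, with $k\ge2$, are the *terminals*. Every other node $v$ is an *inner node* and has bounds $p_v^{\min}\le p_v^{\max}$. A flow is *feasible* if $p_v^{\min}\le P_v(\mathbf x)\le p_v^{\max}$ at all inner nodes. We write $\mathbf p(\mathbf x)=(P_1(\mathbf x),\dots,P_k(\mathbf x))$.

**Definition 1** *A* terminal region *is a nonempty set of the form $\mathcal R=\{\mathbf p(\mathbf x)\mid\mathbf x\text{ feasible}\}$. A nonempty compact set is* approximable *if it is a Hausdorff limit of terminal regions. The sizes of the approximating networks are not restricted.*

Bounds at a terminal can be imposed by a lossless arc in series. Hence, terminal regions are exactly the nonempty coordinate projections of the box-constrained injection regions of [1].

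**Definition 2** *A set $\mathcal S$ has the* box property *if $\mathbf p,\mathbf p'\in\mathcal S$ and $\mathbf p\le\mathbf q\le\mathbf p'$ imply $\mathbf q\in\mathcal S$.*

Every approximable set has the box property and a convex $\mathcal S^\uparrow$ (Corollary 1). We prove four results about the converse.

- **Two terminals:** For $k=2$, these two conditions are sufficient (Theorem 1).
- **A second law:** If every two of several points of an approximable set minimize a common positive price vector, then the set contains their convex hull (Theorem 2). Consequently, the converse fails for every $k\ge3$.
- **No law away from the front:** For every $k$, the maximal points can be prescribed freely, provided that they dominate the whole front (Theorem 3).
- **No finite converse:** For $k\ge4$, approximability cannot be decided by examining a bounded number of points at a time (Theorem 4).

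## 3 Main Results

Subsection 3.1 presents two sets that show the contrast between two and three terminals. Subsection 3.2 collects basic facts, and Subsections 3.3–3.6 prove the four theorems.

### 3.1 Illustrative Example

First, consider the planar set

$$\{(s,-t)\mid 0\le t=s\le3\}\ \cup\ \{(s,-t)\mid 1\le t\le s\le2\}.$$

It describes a device that takes $s$ and delivers $t$. The device is lossless at low and at high loading, but it can waste flow in between. This behavior seems at odds with convex losses, yet the set is approximable by Theorem 1.

Next, consider the directed cycle $1\to2\to3\to1$, where every arc has range $[0,1]$ and gain $x/2$. Its terminal region is the parallelepiped of all points $x_1\mathbf q^1+x_2\mathbf q^2+x_3\mathbf q^3$ with $\mathbf x\in[0,1]^3$, where

$$\mathbf q^1=(1,-\tfrac12,0),\qquad \mathbf q^2=(0,1,-\tfrac12),\qquad \mathbf q^3=(-\tfrac12,0,1). \tag{2}$$

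If all $x_i$ are positive, then decreasing them equally lowers all three injections. On the other hand, the face $x_3=0$ minimizes the price vector $(1,2,4)$, and the faces $x_1=0$ and $x_2=0$ minimize its cyclic shifts. The Pareto front $\Sigma$ is thus the union of these three faces.

The set $\Sigma^\uparrow$ is convex. Moreover, $\Sigma$ has the box property, because no two of its points are comparable. One may hope to find a larger network that keeps this front and has almost no wasteful operating points. Corollary 2 shows that this is impossible.

### 3.2 Basic Properties of Terminal Regions

The first lemma strengthens Theorem 1 of [1] to a form that survives projections and limits.

**Lemma 1** *Let $\mathbf l\le\mathbf u$ be bounds on the injections at all nodes, where entries of $\mathbf l$ may be $-\infty$. If two flows satisfy $P(\mathbf x)\le\mathbf u$ and $P(\mathbf y)\ge\mathbf l$, then some flow $\mathbf z$ satisfies $\mathbf l\le P(\mathbf z)\le\mathbf u$.*

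*Proof:* Orient the arcs so that $\mathbf x\le\mathbf y$. Among the flows with $\mathbf x\le\mathbf z\le\mathbf y$ and $P(\mathbf z)\le\mathbf u$, choose one that maximizes $\sum_e z_e$. Suppose that $P_v(\mathbf z)<l_v$. Since $P_v(\mathbf z)<P_v(\mathbf y)$, some arc leaving $v$ has $z_e<y_e$. A small increase of $z_e$ keeps $P_v\le u_v$ and raises no other injection. This contradicts the choice of $\mathbf z$. ■

**Corollary 1** *If $\mathcal S$ is approximable, then $\mathcal S$ has the box property and $\mathcal S^\uparrow$ is convex.*

*Proof:* Let $\mathcal R$ be a terminal region. Lemma 1, with a feasible $\mathbf y$ and with lower bounds $-\infty$ at the terminals, gives

$$\mathcal R^\uparrow=\{\mathbf q\mid \text{some flow has }\mathbf p(\mathbf x)\le\mathbf q\text{ and }P_v(\mathbf x)\le p_v^{\max}\text{ at all inner nodes}\}. \tag{3}$$

This set is convex, and convexity passes to limits.

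Now let $\mathbf p\le\mathbf q\le\mathbf p'$ with $\mathbf p,\mathbf p'\in\mathcal S$, and let $\mathcal R$ be within $\varepsilon$ of $\mathcal S$. Lemma 1 with terminal bounds $\mathbf q\pm\varepsilon\mathbf 1$ gives a point of $\mathcal R$ within $\varepsilon$ of $\mathbf q$. Since $\varepsilon$ is arbitrary, $\mathbf q\in\mathcal S$. ■

For nodal prices $\boldsymbol\pi\in\mathbb R_+^{\mathcal N}$ and an arc $e=(u,v)$, define

$$\psi_e(\boldsymbol\pi)=\min_x\big(\pi_ux-\pi_vg_e(x)\big),\qquad B_e(x,\boldsymbol\pi)=\pi_ux-\pi_vg_e(x)-\psi_e(\boldsymbol\pi).$$

The excess $B_e$ is nonnegative, convex in $x$, and unaffected by reversing the arc. Define also

$$D(\boldsymbol\pi)=\sum_e\psi_e(\boldsymbol\pi)-\sum_{v\text{ inner}}\pi_vp_v^{\max}.$$

We say that $\boldsymbol\pi$ *extends* $\boldsymbol\lambda$ if the two agree at the terminals.

**Lemma 2** *The value $\Psi_{\mathcal R}(\boldsymbol\lambda)$ is the supremum of $D(\boldsymbol\pi)$ over all $\boldsymbol\pi\ge0$ that extend $\boldsymbol\lambda$. For every such $\boldsymbol\pi$ and every feasible $\mathbf x$,*

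$$\sum_eB_e(x_e,\boldsymbol\pi)\le\boldsymbol\lambda^T\mathbf p(\mathbf x)-D(\boldsymbol\pi). \tag{4}$$

*Proof:* By (3), $\Psi_{\mathcal R}(\boldsymbol\lambda)$ is the minimum of $\boldsymbol\lambda^T\mathbf p(\mathbf x)$ subject only to the inner upper bounds. The Lagrangian is continuous and convex on the compact box of flows, and it is affine in the multipliers. The minimax theorem gives the first claim. The right side of (4) exceeds the left side by $\sum_{v\text{ inner}}\pi_v(p_v^{\max}-P_v(\mathbf x))\ge0$. ■

**Lemma 3** *Translates and Minkowski sums of terminal regions are terminal regions. If $\mathcal R$ is a terminal region, then so is $\mathcal R^\uparrow\cap\{\mathbf p\le\mathbf u\}$, whenever this set is nonempty.*

*Proof:* Arcs with one-point ranges produce translations. Identifying the terminals of two networks produces the sum. For the last claim, turn terminal $i$ into an inner node with bounds $[-M,0]$, and feed it from a new terminal through a lossless arc with range $[-M,u_i]$, where $M$ is large. ■

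### 3.3 Networks with Two Terminals

**Theorem 1** *A nonempty compact set $\mathcal S\subset\mathbb R^2$ is approximable if and only if it has the box property and $\mathcal S^\uparrow$ is convex.*

The proof uses a device that can waste flow only near a prescribed operating point. It is modeled on the diode bridge.

Given $a\le b$ and $\eta>0$, the *$(a,b)$-bridge* joins an entry node $I$ to an exit node $O$. It has two further nodes $U,V$ with zero injection and the following arcs, where $M$ is large:

- a one-point arc that takes $b$ from $I$ and delivers $a$ to $O$;
- lossless arcs $I\to U$, $O\to U$, $V\to I$ and $V\to O$, with amounts $y_1,y_2,z_1,z_2\in[0,M]$;
- an arc $U\to V$ with range $[0,M]$ and gain $g(y)=y+(b-a)\min(1,y/\eta)$.

The bridge takes $s=b+y_1-z_1$ from $I$ and delivers $t=a-y_2+z_2$ to $O$. With $y=y_1+y_2$, conservation gives $z_1+z_2=g(y)$. Therefore,

$$s-t=(b-a)(1-y/\eta)^+ .$$

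This has three consequences.

1. We always have $t\le s$. If $t<s$, then $y<\eta$, and hence $s<b+\eta$ and $t>a-\eta$.
2. The pair $(s,t)=(b,a)$ is attained at $y=0$.
3. For large $M$, every $s$ in a given bounded interval can pass without loss. Indeed, take $y=\max(\eta,|s-b|)$, $y_1=(s-b)^+$ and $z_1=(s-b)^-$.

*Proof of Theorem 1:* Necessity is Corollary 1. For sufficiency, let $\underline h$ and $\overline h$ be the extreme values of $p_2$ on $\mathcal S$, and define

$$\phi(h)=\min\{p_1\mid(p_1,h)\in\mathcal S^\uparrow\},\qquad h\in[\underline h,\overline h].$$

This function is convex, non-increasing and lower semicontinuous, and hence continuous.

We claim that $(\phi(h),h)\in\mathcal S$. This point dominates some $\mathbf p\in\mathcal S$, and necessarily $p_1=\phi(h)$. If $p_2=h$, the claim holds. If $p_2<h$, then $\phi(p_2)=\phi(h)$, so $\phi$ is constant on $[p_2,\overline h]$. In that case, any point of $\mathcal S$ with second entry $\overline h$ dominates $(\phi(h),h)$, and the box property proves the claim.

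Fix $\varepsilon>0$ and a finite $\varepsilon$-net $\mathbf q^1,\dots,\mathbf q^n$ in $\mathcal S$. Choose $\delta\in(0,1]$ with $\delta(\overline h-\underline h)\le\varepsilon$, and set

$$\tilde\phi(h)=\phi(h)-\delta(h-\underline h),\qquad a_j=\tilde\phi(q^j_2),\qquad b_j=q^j_1,\qquad\eta=\delta\varepsilon .$$

Then $a_j\le b_j$. Number the points so that $a_1\le\dots\le a_n$.

Starting from terminal 1, connect the $(a_j,b_j)$-bridges in series in this order. Join terminal 2 to the last exit node by an arc with range $[\underline h,\overline h]$ and gain $-\tilde\phi$. All inner nodes have zero injection. A point $(s,h)$ belongs to the resulting region $\mathcal R$ exactly when the chain can take $s$ and deliver $t=\tilde\phi(h)$. By properties 2 and 3, $\mathcal R$ contains every $\mathbf q^j$.

Conversely, let $(s,h)\in\mathcal R$. Since $s\ge t$, we have $(s,h)\ge(\phi(h),h)-\varepsilon\mathbf 1$. If $s=t$, we also have $(s,h)\le(\phi(h),h)$. Otherwise, let $j$ and $j'\ge j$ be the first and the last bridge with a loss. Property 1 gives

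$$s<b_j+\eta,\qquad t>a_{j'}-\eta\ge a_j-\eta .$$

Since $\tilde\phi$ decreases at rate at least $\delta$, it follows that $(s,h)\le\mathbf q^j+\varepsilon\mathbf 1$. Thus, $\mathcal R$ is contained in

$$\mathcal S_\varepsilon=\{\mathbf q\mid\mathbf p-\varepsilon\mathbf 1\le\mathbf q\le\mathbf p'+\varepsilon\mathbf 1\text{ for some }\mathbf p,\mathbf p'\in\mathcal S\}.$$

By compactness and the box property, the compact sets $\mathcal S_\varepsilon$ decrease to $\mathcal S$ as $\varepsilon\to0$. Hence, the regions $\mathcal R$ converge to $\mathcal S$. ■

### 3.4 A Second Geometric Law

The next theorem does not involve the size of the network, which is why it holds for limits.

**Theorem 2** *Let $\mathcal S\subset\mathbb R^k$ be approximable and $\mathbf q^1,\dots,\mathbf q^n\in\mathcal S$. For each $i<j$, choose a price vector $\boldsymbol\lambda^{ij}\ge\mathbf 1$ and set*

$$\Delta_{ij}=(\boldsymbol\lambda^{ij})^T(\mathbf q^i+\mathbf q^j)-2\Psi_{\mathcal S}(\boldsymbol\lambda^{ij}).$$

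*Then every point of $\operatorname{conv}\{\mathbf q^1,\dots,\mathbf q^n\}$ is within $\ell_1$-distance $2\sum_{i<j}\Delta_{ij}$ of $\mathcal S$. In particular, if every two of the points minimize a common strictly positive price vector over $\mathcal S$, then $\mathcal S$ contains their convex hull.*

An average of two feasible flows may violate the inner lower bounds. The following lemma provides a feasible substitute.

**Lemma 4** *Let $\mathbf x$ and $\mathbf y$ be feasible flows, with the arcs oriented so that $\mathbf x\le\mathbf y$. Define*

$$a_e=y_e-x_e,\quad\beta_e(t)=g_e(x_e+ta_e)-g_e(x_e),\quad b_e=\beta_e(1),\quad\sigma_e=\max_{0\le t\le1}\big(\beta_e(t)-tb_e\big).$$

*For every $\theta\in[0,1]$, there is a feasible flow $\mathbf z$ with $\mathbf x\le\mathbf z\le\mathbf y$ such that, for all $\boldsymbol\pi\ge0$,*

$$\sum_v\pi_v\big|(1-\theta)P_v(\mathbf x)+\theta P_v(\mathbf y)-P_v(\mathbf z)\big|\le\sum_{e=(u,v)}\Big(\pi_v\sigma_e+(\pi_vb_e-\pi_ua_e)^+\Big). \tag{5}$$

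*Proof:* Let $d_v=P_v(\mathbf y)-P_v(\mathbf x)$, and let $m_v$ be the sum of $b_e$ over the arcs entering $v$. The sum of $a_e$ over the arcs leaving $v$ is then $m_v+d_v$. Consider the equations

$$(m_v+d_v^+)\,t_v=\theta d_v^++\sum_{e=(u,v)}\beta_e(t_u),\qquad v\in\mathcal N,$$

with $t_v=\theta$ if $m_v+d_v^+=0$. Concavity gives $\theta b_e\le\beta_e(t)\le b_e$ for $t\in[\theta,1]$. By Brouwer's theorem, the equations have a solution in $[\theta,1]^{\mathcal N}$.

Set $z_e=x_e+t_ua_e$ for $e=(u,v)$. Then

$$P_v(\mathbf z)-P_v(\mathbf x)=\theta d_v^+-t_vd_v^-.$$

This number lies between $0$ and $d_v$, so $\mathbf z$ is feasible. The expression inside the absolute value in (5) equals $(t_v-\theta)d_v^-$, which is nonnegative. We may therefore drop the absolute values and collect the terms by arcs. The left side of (5) becomes

$$\sum_{e=(u,v)}\Big(\pi_v\big(\beta_e(t_u)-t_ub_e\big)+(t_u-\theta)(\pi_vb_e-\pi_ua_e)\Big),$$

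which is at most the right side. ■

*Proof of Theorem 2:* The asserted inequality is preserved under Hausdorff limits, so we may assume that $\mathcal S$ is a terminal region. Fix $\varepsilon>0$. Choose feasible flows with $\mathbf p(\mathbf x^i)=\mathbf q^i$, and choose extensions $\boldsymbol\pi^{ij}$ of $\boldsymbol\lambda^{ij}$ with $D(\boldsymbol\pi^{ij})\ge\Psi_{\mathcal S}(\boldsymbol\lambda^{ij})-\varepsilon$. By (4), the numbers

$$E^{ij}_e=B_e(x^i_e,\boldsymbol\pi^{ij})+B_e(x^j_e,\boldsymbol\pi^{ij})$$

satisfy $\sum_eE^{ij}_e\le\Delta_{ij}+2\varepsilon$.

We prove the following statement by induction on $j$. For every $\mathbf q\in\operatorname{conv}\{\mathbf q^1,\dots,\mathbf q^j\}$, there is a feasible flow $\mathbf z$ such that each $z_e$ lies in the interval spanned by $x_e^1,\dots,x_e^j$ and

$$\|\mathbf p(\mathbf z)-\mathbf q\|_1\le2\sum_{i<i'\le j}(\Delta_{ii'}+2\varepsilon).$$

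The case $j=1$ is trivial. For $j>1$, write $\mathbf q=(1-\theta)\mathbf q^j+\theta\mathbf q'$, with $\mathbf q'$ in the hull of the earlier points. Let $\mathbf y$ be the flow obtained for $\mathbf q'$. Apply Lemma 4 to $\mathbf x=\mathbf x^j$ and $\mathbf y$, with $\boldsymbol\pi=\bigwedge_{i<j}\boldsymbol\pi^{ij}$. We bound the two terms of (5) for an arc $e=(u,v)$.

- The amount $y_e$ lies between $x^j_e$ and $x^i_e$ for some $i<j$. Write $B=B_e(\cdot,\boldsymbol\pi^{ij})$. Convexity gives $B(y_e)\le E^{ij}_e$. Therefore,
$$\pi^{ij}_v\big(\beta_e(t)-tb_e\big)=(1-t)B(x^j_e)+tB(y_e)-B(x^j_e+ta_e)\le E^{ij}_e,$$
and hence $\pi_v\sigma_e\le E_e^{ij}$.
- Now choose $i<j$ with $\pi_u=\pi^{ij}_u$. Then
$$\pi_vb_e-\pi_ua_e\le\pi^{ij}_vb_e-\pi^{ij}_ua_e=B_e(x^j_e,\boldsymbol\pi^{ij})-B_e(y_e,\boldsymbol\pi^{ij})\le E^{ij}_e.$$

The right side of (5) is thus at most $2\sum_{i<j}(\Delta_{ij}+2\varepsilon)$. Since $\boldsymbol\pi$ is at least 1 at the terminals, the triangle inequality completes the induction. Letting $\varepsilon\to0$ proves the theorem. ■

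**Corollary 2** *For every $k\ge3$, there is a nonempty compact set $\mathcal S\subset\mathbb R^k$ that has the box property and a convex $\mathcal S^\uparrow$, but is not approximable.*

*Proof:* Any two of the points (2) minimize a cyclic shift of $(1,2,4)$ over $\Sigma$. By Theorem 2, every approximable set with Pareto front $\Sigma$ contains their centroid $(\frac16,\frac16,\frac16)$. This point strictly dominates $\mathbf 0\in\Sigma$, so it is not in $\Sigma$. Hence, $\Sigma$ is not approximable. For $k>3$, append zero coordinates to the points and unit entries to the prices. ■

### 3.5 Geometry Away from the Pareto Front

Theorem 2 restricts a set near its front. We show next that no restriction remains once the upper boundary lies above the whole front.

**Definition 3** *A nonempty compact set is* thick *if each of its maximal points dominates each of its Pareto points.*

**Theorem 3** *A thick set $\mathcal S\subset\mathbb R^k$ with the box property is approximable if and only if it has the same Pareto front as some approximable set.*

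*Proof:* Necessity is trivial. For sufficiency, let $\mathbf u$ be the entrywise supremum of the Pareto points of $\mathcal S$. Every $\mathbf p\in\mathcal S$ lies below a maximal point, and that point also dominates $\mathbf u$. Hence, $\mathbf p\vee\mathbf u\in\mathcal S$, and in particular $\mathbf u\in\mathcal S$. Define

$$\mathcal S_0=\mathcal S^\uparrow\cap\{\mathbf p\le\mathbf u\},\qquad\mathcal W=(\mathcal S-\mathbf u)\cap\mathbb R^k_+ .$$

The identity $\mathbf p=(\mathbf p\wedge\mathbf u)+((\mathbf p\vee\mathbf u)-\mathbf u)$ gives $\mathcal S\subseteq\mathcal S_0+\mathcal W$. The box property gives the reverse inclusion. By Lemma 3, it suffices to approximate the two summands.

By hypothesis, there is a terminal region $\mathcal R$ with $\mathcal R^\uparrow$ within $\varepsilon$ of $\mathcal S^\uparrow$. The set $\mathcal R^\uparrow\cap\{\mathbf p\le\mathbf u+\varepsilon\mathbf 1\}$ contains $\mathcal S_0+\varepsilon\mathbf 1$, and it is a terminal region by Lemma 3. Each of its points $\mathbf p$ is within $\varepsilon$ of $(\mathbf p+\varepsilon\mathbf 1)\wedge\mathbf u\in\mathcal S_0$. Thus, $\mathcal S_0$ is approximable.

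Choose a finite $\varepsilon$-net $\mathbf w^1,\dots,\mathbf w^n$ in $\mathcal W$. The boxes $[\mathbf 0,\mathbf w^j]$ lie in $\mathcal W$. Build a network as follows:

- Take inner nodes $v_1,\dots,v_n$ with zero injection, and an inner node $o$ with bounds $[-1,0]$.
- Join terminal $i$ to $v_j$ by a lossless arc with range $[0,w^j_i]$.
- Join $v_j$ to $o$ by an arc with range $[0,\|\mathbf w^j\|_1]$ and gain $x/(x+\eta)$, where $\eta=\varepsilon/n$.

The terminal region contains every box $[\mathbf 0,\mathbf w^j]$. An arc into $o$ that takes more than $\eta$ delivers more than $1/2$, so at most one arc can do this. Every point of the region is therefore within $\varepsilon$ of one of the boxes. Thus, $\mathcal W$ is approximable. ■

For example, let $\mathcal T$ be approximable, and let $\mathcal K$ be any nonempty compact set of pairwise incomparable points, each of which dominates all of $\mathcal T$. By Theorem 3, the set $\mathcal T^\uparrow\cap(\mathcal K-\mathbb R^k_+)$ is approximable. It has the front of $\mathcal T$, and its set of maximal points is exactly $\mathcal K$.

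### 3.6 Networks with Four Terminals

The box property and the convexity of $\mathcal S^\uparrow$ have a common form: from two points of $\mathcal S$, they deduce the existence of further points. One may hope to obtain a converse by adding laws of this form that start from at most $r$ points. The next theorem excludes all such attempts at once.

**Theorem 4** *For every $k\ge4$ and $r\ge1$, there is a polytope $\mathcal S\subset\mathbb R^k$ such that:*

*1) Any $r$ points of $\mathcal S$ belong to a terminal region contained in $\mathcal S$.*

*2) The polytope $\mathcal S$ is not approximable.*

For $k=2$, Part 1 with $r=2$ implies approximability by Theorem 1. Losses are also essential. By Hoffman's circulation theorem [3], a lossless terminal region is defined by upper and lower bounds on the sums $\sum_{i\in I}p_i$. If a compact set contains a lossless region through $2^{k+1}$ points at which these sums are extreme, then it equals that region.

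The proof of Theorem 4 rests on three lemmas. Call $G:\{0,1\}^N\to\{0,1\}^N$ a *transfer map* if it is monotone and preserves the number of ones. Extend it to $\mathbb R^N_+$ by

$$G(\mathbf w)=\int_0^\infty G(\mathbf 1_{\mathbf w>\tau})\,d\tau,$$

where $\mathbf 1_{\mathbf w>\tau}$ indicates the entries that exceed $\tau$. The extension is monotone and positively homogeneous, and it preserves the sum of the entries.

**Lemma 5** *Let $\mathcal S$ be approximable and $G$ be a transfer map. Suppose that two lists of price vectors satisfy $(\mu_i^1,\dots,\mu_i^N)=G(\lambda^1_i,\dots,\lambda^N_i)$ at every terminal $i$. Then*

$$\sum_l\Psi_{\mathcal S}(\boldsymbol\mu^l)\ge\sum_l\Psi_{\mathcal S}(\boldsymbol\lambda^l).$$

*Proof:* It suffices to treat a terminal region. Extend each $\boldsymbol\lambda^l$ to nodal prices $\boldsymbol\pi^l$. Applying $G$ at every node gives extensions $\boldsymbol\rho^l$ of $\boldsymbol\mu^l$. By Lemma 2, it is enough to prove that $\sum_lD(\boldsymbol\rho^l)\ge\sum_lD(\boldsymbol\pi^l)$.

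Linear terms contribute equally to both sides. For $\alpha,\beta>0$, monotonicity and homogeneity give

$$\alpha G(\mathbf w)\wedge\beta G(\mathbf w')\ge G(\alpha\mathbf w\wedge\beta\mathbf w').$$

Summing the entries proves the desired inequality for a term $\alpha\pi_u\wedge\beta\pi_v$.

If $g_e$ is piecewise linear, with pieces of lengths $\alpha_m$ and rises $\beta_m$, then $\psi_e$ is a linear function plus $\sum_m(\alpha_m\pi_u\wedge\beta_m\pi_v)$. The inequality therefore holds for $\psi_e$. It extends to every concave gain by uniform approximation. ■

Fix an even $n$, and write $a=\lambda_1$, $b=\lambda_2$ and $d=\lambda_4$. Let $h_s$ stand for $a$ when $s$ is odd and for $b$ when $s$ is even. Set $\delta=1/(2n)$.

For $I\subseteq\{a,b,d\}$ and $0\le s\le n$, define the price vector $[I,s]$ as follows. The prices in $I$ equal $1+\delta$, the other prices among $a,b,d$ equal $1$, and $\lambda_3=1/(n+\frac12-s)$. We call $s$ the *level* of this vector. Consider two lists of length $n+4$:

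$$\begin{aligned}\Lambda^{\rm in}&:\ [ab,0],\ [ad,0],\ [bd,0],\ [d,n],\ \text{and }[h_{s+1},s]\text{ for }1\le s\le n,\\ \Lambda^{\rm out}&:\ [abd,0],\ [d,0],\ [b,0],\ [ad,n],\ \text{and }[h_s,s]\text{ for }1\le s\le n.\end{aligned}$$

**Lemma 6** *Every approximable $\mathcal S\subset\mathbb R^4$ satisfies*

$$\sum_{\boldsymbol\lambda\in\Lambda^{\rm out}}\Psi_{\mathcal S}(\boldsymbol\lambda)\ge\sum_{\boldsymbol\lambda\in\Lambda^{\rm in}}\Psi_{\mathcal S}(\boldsymbol\lambda). \tag{6}$$

*Proof:* We construct a transfer map whose input and output bits are labeled by the two lists. The construction keeps a state $\xi$ in the diamond lattice. This lattice has a bottom $\bot$ of rank 0, three incomparable elements $\alpha,\beta,\gamma$ of rank 1, and a top $\top$ of rank 2.

- *Step 1:* Read $[ab,0]$, $[ad,0]$ and $[bd,0]$, and write their maximum to $[abd,0]$. Set $\xi$ to $\alpha,\beta,\gamma,\top$ on the patterns $110,101,011,111$, respectively. Otherwise, set $\xi=\bot$.
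- *Step 2:* Read $[d,n]$. Write 1 to $[d,0]$ exactly when this bit is 1 and $\xi\ge\gamma$. If the bit is 1, replace $\xi$ by $\xi\vee\gamma$.
- *Step 3:* For $s=n,n-1,\dots,1$, read $[h_{s+1},s]$ and write to $[h_{s+1},s+1]$, except that round $s=n$ writes to $[ad,n]$. Let $\kappa=\alpha$ for odd $s$ and $\kappa=\beta$ for even $s$. If the bit is 1, write 1 and keep $\xi$. If the bit is 0, write 1 exactly when $\xi\not\le\kappa$, and replace $\xi$ by $\xi\wedge\kappa$.
- *Step 4:* Write 1 to $[a,1]$ exactly when $\xi\not\le\beta$, and write 1 to $[b,0]$ exactly when $\xi\ge\beta$.

Each operation is monotone in the state and in the bits that it reads. Through Step 3, the rank of $\xi$ equals the number of ones read minus the number written. Step 4 writes exactly that many ones. The procedure is therefore a transfer map $G$.

We evaluate $G$ on four kinds of input.

- *Ones at the labels containing $a$.* The state is $\alpha$ throughout. Steps 1 and 2 write 1 and 0, Step 3 copies its input bits, and Step 4 writes its 1 to $[a,1]$.
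- *Ones at the labels containing $b$.* The same holds with state $\beta$, except that Step 4 writes its 1 to $[b,0]$.
- *Ones at the labels containing $d$.* Steps 1 and 2 write 1 and leave the state $\gamma$. The next round writes 1 to $[ad,n]$ and resets the state to $\bot$. All later outputs are 0.
- *Ones at the labels of level at least $t$, where $1\le t\le n$.* Steps 1 and 2 write 0 and leave the state $\gamma$. The rounds $s\ge t$ write 1. The next operation writes 1 to $[h_t,t]$, and all later outputs are 0.

In each case, the output has ones exactly at the labels with the same description. Apart from constant vectors, these inputs are all the level sets of the four terminal prices on $\Lambda^{\rm in}$. Thus, $G$ maps $\Lambda^{\rm in}$ to $\Lambda^{\rm out}$, and Lemma 5 applies. ■

Set $c_t=(n+1-t)\lambda_3$ for $1\le t\le n$, and define

$$F_t=(h_{t+1}\wedge c_t)+(d\wedge c_t)+(a\wedge b\wedge d\wedge c_t),$$

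$$\Psi=\big(c_n\wedge(a\vee d)\big)-(a\vee b\vee d)+\sum_{t=1}^nF_t. \tag{7}$$

For $2\le s\le n-1$, define the correction

$$H_s=(h_s\wedge c_s)-\tfrac12(h_s\wedge c_{s-1})-\tfrac12(h_s\wedge c_{s+1}).$$

**Lemma 7** *The following statements hold:*

*1) The function $\Psi$ violates (6).*

*2) Each $H_s$ is nonnegative. At any price vector, at most two of them are nonzero.*

*3) Each $\Psi+H_s$ is the price function of a terminal region $\mathcal R_s$.*

*Proof of Part 1:* Every term of (7) is built from minima and maxima. Hence, $\Psi$ is the integral over $\tau>0$ of the same expression, evaluated at the indicators of $a,b,d,c_t>\tau$.

For $\tau\notin[1,1+\delta)$, this integrand depends only on the level. The two lists have the same levels with the same multiplicities, so these contributions cancel.

For $\tau\in[1,1+\delta)$, the indicators of $a,b,d$ at $[I,s]$ describe the set $I$, and $c_t>\tau$ exactly when $t\le s$. The integrand then takes the following values.

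| Price vector | Integrand |
|---|---|
| any listed vector of level 0 | $-1$ |
| $[d,n]$ | $n$ |
| $[ad,n]$ | $3n/2$ |
| $[a,s]$ with $1\le s<n$ | $\lfloor s/2\rfloor-1$ |
| $[a,n]$ | $n/2$ |
| $[b,s]$ with $1\le s\le n$ | $\lceil s/2\rceil-1$ |

The vectors of level 0 cancel, and $[ad,n]$ exceeds $[d,n]$ by $n/2$. The value at $[h_s,s]$ minus the value at $[h_{s+1},s]$ is $-1$ for odd $s$ and for $s=n$, and it is 0 otherwise. The left side of (6) minus the right side is therefore

$$\delta\left(\frac n2-\frac n2-1\right)<0 .$$

*Proof of Part 2:* The number $c_s$ is the mean of $c_{s-1}$ and $c_{s+1}$. Hence, $H_s\ge0$, and $H_s=0$ unless $c_{s+1}<h_s<c_{s-1}$. These open intervals are disjoint for indices of the same parity.

*Proof of Part 3:* Consider an inner node with fixed injection $-j$. Feed it by $m\ge j$ arcs, where arc $l$ starts at a terminal $i_l$ and has range $[0,w_l]$ and gain $x/w_l$. The price function of this *hub* is the sum of the $j$ smallest numbers among $w_1\lambda_{i_1},\dots,w_m\lambda_{i_m}$. A positive multiple of this function again comes from a hub. By Lemma 3, it suffices to write $\Psi+H_s$ as a linear function plus a nonnegative combination of hub functions.

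Use the identity

$$-(a\vee b\vee d)=-(a\vee b\vee d\vee c_s)+c_s-\big(c_s\wedge(a\vee b\vee d)\big),$$

and expand its last term by inclusion–exclusion. This gives

$$\begin{aligned}\Psi+(h_s\wedge c_s)={}&\Big[\big(c_n\wedge(a\vee d)\big)+(a\wedge d\wedge c_s)\Big]-(a\vee b\vee d\vee c_s)+c_s\\&+(a\wedge b\wedge c_s)+(b\wedge d\wedge c_s)+\sum_{t\ne s}F_t .\end{aligned}$$

Since $c_n\le c_s$, the bracket is the sum of the two smallest numbers among $a,d,c_s,c_n$. The negative maximum is a linear function plus the sum of the three smallest among $a,b,d,c_s$. Every remaining minimum is a hub function with $j=1$.

Finally, $F_{s-1}$ and $F_{s+1}$ contain the terms $h_s\wedge c_{s-1}$ and $h_s\wedge c_{s+1}$. Subtracting half of each leaves all coefficients nonnegative. ■

*Proof of Theorem 4:* First, let $k=4$, and take $n=10r+4$. By Lemma 7, on any three price vectors $\Psi$ agrees with one of the concave functions $\Psi+H_s$. Hence, $\Psi$ is concave. It is also piecewise linear and homogeneous, so

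$$\Psi(\boldsymbol\lambda)=\min_{\mathbf v\in\mathcal V}\boldsymbol\lambda^T\mathbf v,$$

where $\mathcal V$ is the finite set of its gradients on full-dimensional pieces. Choose $\mathbf u$ dominating all of $\mathcal V$, and set

$$\mathcal S=(\operatorname{conv}\mathcal V)^\uparrow\cap\{\mathbf p\le\mathbf u\}.$$

This polytope has price function $\Psi$. By Lemmas 6 and 7, it is not approximable.

Since $\Psi+H_s\ge\Psi$, separation gives $\mathcal R_s^\uparrow\subseteq(\operatorname{conv}\mathcal V)^\uparrow$. Given $\mathbf v\in\mathcal V$, choose $\boldsymbol\lambda>0$ in the interior of its piece, such that neither $a$ nor $b$ equals any $c_t$. All but at most two of the functions $H_s$ vanish near $\boldsymbol\lambda$. For each such $s$, the price function of $\mathcal R_s$ has gradient $\mathbf v$ at $\boldsymbol\lambda$. Every minimizer of $\boldsymbol\lambda^T\mathbf p$ over $\mathcal R_s$ is a supergradient there, so $\mathbf v\in\mathcal R_s$.

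By Carathéodory's theorem, each point of $\mathcal S$ dominates a convex combination of at most five elements of $\mathcal V$. It therefore lies in all but at most ten of the convex sets $\mathcal R_s^\uparrow$. There are $n-2>10r$ indices, so any $r$ points of $\mathcal S$ lie in a common set $\mathcal R_s^\uparrow\cap\{\mathbf p\le\mathbf u\}$. By Lemma 3, this set is a terminal region, and it is contained in $\mathcal S$.

For $k>4$, append zero coordinates. Part 1 is preserved by adding isolated terminals. Part 2 is preserved because coordinate projections of approximable sets are approximable: the discarded terminals become inner nodes with wide bounds. ■

## 4 Conclusions

The box property explains why a convex relaxation finds the optimal injections of the GNF problem. This paper examines how much of the geometry of injection regions that property captures. Up to approximation, the box property and the convexity of $\mathcal S^\uparrow$ form a complete description for two terminals and for no larger number. From three terminals on, the Pareto front can force wasteful operating points, however large the network is. Maximal points that dominate the whole front can nevertheless be chosen freely. From four terminals on, no law that deduces new points from a bounded number of given ones completes the description. We have not determined whether a bounded number of points suffices for three terminals, nor which planar sets are attained exactly rather than in the limit.
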